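# On the number of scenarios needed to bracket a two-stage stochastic program, instance by instance

Claude

*Autonomous unpublished manuscript*

**Abstract** Partition-refinement methods enclose the expected recourse cost of a two-stage stochastic program between an optimistic and a conservative bound. Their cost is exponential in the uncertainty dimension $d$ in the worst case, which leaves open on which instances a few well-chosen scenarios succeed. We study this question for every finite convex recourse function and every choice of cells and scenarios. The uncertainty is standardized and sub-Gaussian, for example uniform on a box.

Suppose that $N$ cells and $M$ antithetic conservative scenarios close the gap to relative accuracy $\varepsilon$. We prove that a projection of the uncertainty on $O(\varepsilon^{-2}\log M\log N)$ directions then retains the expected cost up to relative accuracy $2\varepsilon$. Accuracy is relative to the distance between the upper bound and the cost at the mean, plus a second-moment term that vanishes for positively homogeneous recourse. Without antithetic scenarios, the number of directions is multiplied by an asymmetry factor. Examples show that the product of logarithms and the asymmetry factor are both necessary, up to logarithms and a power that tends to one as $\varepsilon\to0$. In particular, the circumscribed simplex can certify problems on which every antithetic scheme needs exponentially many scenarios.

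We also show that any conservative model can be thinned to $O(d\log d)$ scenarios, at the price of a dilation $O(\sqrt{\log M\log(d/\delta)})$ and an additive error proportional to $\delta$. Finally, a deterministic black-box method may need $\exp(\Omega(\sqrt d))$ evaluations to approach a gap that $2d+1$ scenarios certify.

**Keywords** two-stage stochastic programming · partition refinement · conservative bounds · effective dimension

**Mathematics Subject Classification** 90C15 · 52A23

## 1 Introduction

When the recourse cost is convex in the uncertainty, its expectation lies between two finite sums. Jensen's inequality on the cells of a partition gives the lower one. The Edmundson–Madansky inequality and its extensions give the upper one [11, 15, 16]. Refining the partition brings them together. A recent account of these techniques is [17].

Gamboa, Valladão and Street [12] optimize the upper sum, so that a decision taken before convergence still carries a cost guarantee. Their obstacle is that a box has $2^d$ vertices. In high dimension they replace each box by a circumscribed simplex, in the tradition of the $(d+1)$-point bounds of [5, 13]. This makes each cell cheap, but it does not say whether a moderate number of cells will close the gap.

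The known negative results concern worst cases. Deterministic integration of convex functions needs exponentially many evaluations [14], and two-stage programs are #P-hard [8]. Such results do not exclude that the instance at hand has a small certificate, perhaps with oblique cells and distant scenarios. We ask what the existence of a small certificate implies about the instance. Under the assumptions of Section 2.1, our contributions are the following:

- **Tight bounds force low dimension** (Theorem 1). If $N$ cells and $M$ antithetic scenarios nearly close the gap, then about $\log M\log N$ linear forms of the uncertainty carry the expected cost. On the cost scale of Section 3, every instance of effective dimension $k$ therefore needs $\exp(\Omega(\sqrt k))$ cells or antithetic scenarios for a fixed relative accuracy. The theorem also covers scenario sets that are not antithetic, through an asymmetry factor.
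- **The simplex is a real exception** (Proposition 2 and Section 5.2). On some monotone problems, the construction of [12] certifies a cost whose effective dimension is nearly $d$.
- **Nearly linear size is nearly best** (Theorem 2). On every instance, $O(d\log d)$ conservative scenarios match any $M$ scenarios, up to a dilation of order $\sqrt{\log M\log(d/\delta)}$ and an additive error proportional to $\delta$.
- **Small certificates can be hidden** (Theorem 3). No deterministic rule that sees only values and subgradients is competitive with the smallest certificate.

The closest earlier result is the inequality of Figiel, Lindenstrauss and Milman [10]. It states that a centrally symmetric polytope in $\mathbb R^d$ with $M$ vertices and $N$ facets satisfies $\log M\log N\ge cd$. It does not apply here, because our two bounds agree only approximately and in expectation, and the ambient dimension may be irrelevant. Theorem 1 is its counterpart for expectations of convex functions.

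The proofs also borrow from several sources:

- the enclosing ellipsoid follows Pietsch factorization and estimates for hulls of few points [6];
- reducing dimension through gradients is the idea of active subspaces [7];
- Theorem 2 resembles quantitative Steinitz theorems [3] and uses the sparsification results of [9, 18];
- Theorem 3 is a resisting-oracle argument in the spirit of [2].

Section 2 describes the bounds under study. Section 3 states the main theorem, and Section 4 treats the size and discovery of conservative models. Section 5 examines sharpness and Section 6 concludes. All proofs are in the Appendix.

## 2 Existing methods

### 2.1 Notation

We consider

$$
z^*=\min_{x\in X}\ c^Tx+\mathbb E\,Q(x,\xi),\qquad 
Q(x,\xi)=\min_{y\ge0}\{q^Ty:\ Wy\ge h(\xi)-T(\xi)x\},\tag{1}
$$

where $h$ and $T$ are affine and $Q(x,\cdot)$ is finite on $\mathbb R^d$, with $d\ge2$. For a fixed decision $x$ we write $f=Q(x,\cdot)$. We use only that $f$ is finite and convex. The Euclidean norm is $|\cdot|$, and logarithms are natural.

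After an affine change of variables, we assume throughout that

$$
\mathbb E\,\xi=0,\qquad \mathbb E\,\xi\xi^T=I,\qquad 
\mathbb E\,e^{\langle\theta,\xi\rangle}\le e^{\sigma^2|\theta|^2/2}\quad\text{for all }\theta\in\mathbb R^d.\tag{2}
$$

Necessarily $\sigma\ge1$. The uniform distribution on a box, used in [12], has $\sigma=1$. Independent bounded coordinates satisfy (2), with $\sigma$ the largest ratio of half-range to standard deviation. Independence is not required.

Fix a subgradient $s\in\partial f(0)$ and put

$$
\varphi(\zeta)=f(\zeta)-f(0)-\langle s,\zeta\rangle\ge0 .
$$

The **effective dimension** $k_\eta(f)$ is the least rank of an orthogonal projection $P$ such that

$$
\mathbb E f(P\xi)\ge\mathbb E f(\xi)-\eta .
$$

Thus all other directions can be frozen at their mean while losing at most $\eta$ of the expected cost.

### 2.2 Existing lower bound

An **optimistic model** with $N$ cells is a random index $J\in\{1,\dots,N\}$ defined jointly with $\xi$. Put $p_i=\mathbb P(J=i)>0$ and $\bar\xi_i=\mathbb E[\xi\mid J=i]$. Then

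$$
L=\sum_{i=1}^Np_if(\bar\xi_i)\le\mathbb E f(\xi).\tag{3}
$$

This includes partitions into cells of any shape. It also covers lower bounds built from $N$ cutting planes, by letting $J$ be the index of the largest plane.

### 2.3 Existing upper bound

A **conservative model** with $M$ scenarios consists of points $v_1,\dots,v_M\in\mathbb R^d$ and measurable weights $w_j\ge0$ such that, almost surely,

$$
\sum_jw_j(\xi)=1,\qquad\sum_jw_j(\xi)v_j=\xi .\tag{4}
$$

Put $\pi_j=\mathbb E\,w_j(\xi)$ and discard scenarios with $\pi_j=0$. Then $\sum_j\pi_jv_j=0$, and

$$
U=\sum_{j=1}^M\pi_jf(v_j)\ge\mathbb E f(\xi).\tag{5}
$$

The model is **antithetic** if the distribution with masses $\pi_j$ at $v_j$ is symmetric about the mean $0$. Scenarios may lie far outside the support.

This is the most general upper bound obtainable from convexity and $M$ evaluations. The evaluations do not exclude that $f$ is their convex envelope, and the convex combinations defining that envelope satisfy (4).

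The simplex method of [12] on $n$ cells has $N=n$ and $M\le n(d+1)$. The vertex bound of [12] is at least the value (5) of a model supported on the vertices of the cells.

## 3 Dimension of the problems that few scenarios can bracket

Choose any $\kappa\ge1$ and define

$$
\Delta=\max\Big\{U,\ \sum_j\pi_jf(-v_j/\kappa)\Big\}-f(0),\qquad \Lambda=\log(65\sigma^4M),
$$

$$
\Theta^2=\sum_ip_i\big[f(2\bar\xi_i)-2f(\bar\xi_i)+f(0)\big]^2 .
$$

The parameter $\kappa$ accounts for asymmetry. If the model is antithetic, or if $f$ is even, we take $\kappa=1$. Then $\Delta=U-f(0)$ is the gap between the upper bound and the one-cell Jensen bound.

The term $\Theta$ vanishes when $f$ is positively homogeneous up to an affine function. In general, the bracket defining it lies between $0$ and $\varphi(2\bar\xi_i)$. Jensen's inequality therefore gives $\Theta^2\le\mathbb E\,\varphi(2\xi)^2$, whatever the partition. Our cost scale is $\Delta+\Theta$.

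**Theorem 1.** *Assume (2). Let $f$ be finite and convex, let a conservative model with $M$ scenarios be given, and let $\kappa\ge1$. For each integer $0\le k<d$ there is an orthogonal projection $P$ of rank $k$ with the following properties. For every optimistic model with $N$ cells, put*

$$
R=10\,\sigma^2(\Delta+\Theta)\sqrt{\frac{\kappa\,\Lambda\log N}{k+1}}\,.
$$

*1.1 We have $\mathbb E f(P\xi)\ge L-R$.*

*1.2 There is an optimistic model with at most $N$ cells and bound at least $L-2R$, whose cells are convex polyhedra defined by inequalities in $P\xi$ alone. Ties on their boundaries may be broken at random.*

The projection does not depend on the optimistic model. One conservative model thus identifies directions in which every partition of moderate size can be imitated. They are the leading eigenvectors of the matrix (10) below.

**Corollary 1.** *In the setting of Theorem 1, if $\eta>0$ and $U-L\le\eta/2$, then*

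$$
k_\eta(f)\le400\,\sigma^4\kappa\,\frac{(\Delta+\Theta)^2}{\eta^2}\,\Lambda\log N .\tag{6}
$$

*Consequently, for $\eta=\varepsilon(\Delta+\Theta)$,*

$$
\max\{M,N\}\ \ge\ \frac1{65\sigma^4}\exp\Big(\frac{\varepsilon}{20\sigma^2}\sqrt{\frac{k_\eta(f)}{\kappa}}\Big).\tag{7}
$$

To apply this to (1), let $z^L$ and $z^U$ be the optimal values obtained from the two models. Let $x^U$ be a conservative solution and take $f=Q(x^U,\cdot)$. Since $c^Tx^U+L\ge z^L$, we have $U-L\le z^U-z^L$. Hence the corollary applies whenever a refinement method stops with $z^U-z^L\le\eta/2$, however it selected its cells.

For fixed $\sigma$, $\kappa$ and $\varepsilon$, polynomially many scenarios can therefore succeed only if the effective dimension at $x^U$ is $O(\log^2d)$.

The same argument gives an obstruction that can be estimated from sampled dual solutions before any refinement is attempted.

**Proposition 1.** *Assume (2). Let $H$ be the covariance matrix of a measurable subgradient of $f$ at $\xi$, and let $\Theta_0^2=\mathbb E[f(2\xi)-2f(\xi)+f(0)]^2$. Every conservative model satisfies, for each $\kappa\ge1$,*

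$$
\operatorname{tr}H^{1/2}\le7\sigma(\Delta+\Theta_0)\sqrt{\kappa\Lambda}.
$$

## 4 Size and discovery of conservative models

### 4.1 Models of nearly linear size

The next result needs no symmetry. It compares an arbitrary conservative model with one that is not much larger than a simplex.

**Theorem 2.** *Assume (2). Let $f$ be finite and convex, let a conservative model with $M$ scenarios be given, and let $0<\delta<1$. Take any simplex containing the support of $\xi$, and let $K$ be the largest value of $\varphi$ at its vertices. Put*

$$
\alpha=36\,\sigma^2\sqrt{\Lambda\log(4d^2/\delta)} .
$$

*There is a conservative model with $O(d\log d)$ scenarios, taken from the points $\alpha v_j$, the origin and the vertices of the simplex, whose bound satisfies*

$$
U'\le\sum_{j=1}^M\pi_jf(\alpha v_j)+\delta K .\tag{8}
$$

*The constant in $O(d\log d)$ is absolute.*

The new model satisfies (4) exactly, so it is conservative for every first-stage decision. Only the comparison (8) refers to the chosen $f$. Take $f$ at an optimal decision of the dilated $M$-scenario problem. Then the small model has an optimal value no larger than that problem's, up to $\delta K$.

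### 4.2 Finding a small model

Theorem 2 starts from a known model. Without one, a good model may be out of reach of any black-box refinement rule.

**Theorem 3.** *Let $\xi$ be uniform on $[-\sqrt3,\sqrt3]^d$, with $n\ge d\ge13$. Consider a deterministic algorithm that requests at most $n$ values and subgradients and returns an interval. Suppose this interval contains $\mathbb E f(\xi)$ whenever $f$ is finite and convex. Then there is a norm $f$ with the following properties.*

*3.1 It has an antithetic conservative model with at most $2d+1$ scenarios and $U-f(0)\le1$.*

*3.2 For suitable valid answers to its requests on $f$, the algorithm returns an interval of length at least*

$$
\frac{\sqrt d}{14\log(12n)}-1 .
$$

One cell and $2d+1$ scenarios certify a gap of $1$, yet reaching any constant gap takes $\exp(\Omega(\sqrt d))$ evaluations.

## 5 Study of examples

### 5.1 Sharpness of Theorem 1

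Let $b$ be a large integer. Clip independent standard normal variables to $[-\sqrt{2\log b},\sqrt{2\log b}]$ and rescale them to unit variance. The resulting vector $\xi$ is supported on a box $[-\tau,\tau]^d$. It satisfies (2) with $\sigma\to1$ as $b\to\infty$, and $\tau=\sigma\sqrt{2\log b}$.

**Proposition 2.** *Fix $0<\varepsilon<1/4$. For all sufficiently large $b$, the following statements hold.*

*2.1 Split $d=ab$ coordinates into $a\ge1$ blocks $B$ of size $b$, and let $f(\zeta)=\sum_B\max_{l\in B}|\zeta_l|$. There are models with $N\le(2b)^a$ cells and $M=a2^b$ antithetic scenarios such that $U-L\le\varepsilon U/2$. Yet $k_{\varepsilon U}(f)>ab^{1-4\varepsilon}$.*

*2.2 Let $d=b$ and $f(\zeta)=\max_l\zeta_l$. The circumscribed simplex of [12], with $M=d+1$, and a partition with $N=d$ give $U-L\le\varepsilon U/2$. Yet $k_{\varepsilon U}(f)>d^{1-4\varepsilon}$. Here $\Delta=U$ for $\kappa=d-1$.*

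Both functions are linear programming recourse functions with $\Theta=0$.

In 2.1 with $a=b$, we have $\log M\log N=O(b^2\log b)$, while the effective dimension exceeds $b^{2-4\varepsilon}$. So the product in (6) cannot be replaced by a sum. Nor can the square root of $k_\eta$ in (7) be replaced by a larger power that works for all $\varepsilon$. Likewise, 2.2 shows that $\kappa$ in (6) cannot be replaced by a smaller power that works for all $\varepsilon$.

### 5.2 The simplex against antithetic schemes

Let $\xi$ be uniform on $[-\sqrt3,\sqrt3]^d$ and let $f(\zeta)=\max_l\zeta_l$. The circumscribed simplex based at the worst vertex gives $U=\sqrt3$. This exceeds the true expectation by only $2\sqrt3/(d+1)$.

The subgradient is a uniformly distributed coordinate vector, so $\operatorname{tr}H^{1/2}=(d-1)/\sqrt d$. By Proposition 1, every antithetic model has

$$
U\ge\frac{d-1}{7\sqrt{d\log(65M)}} .
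$$

Any constant upper bound therefore requires $\exp(\Omega(d))$ antithetic scenarios.

### 5.3 Sharpness of Theorem 2

Keep the uniform distribution, let $d=ab$, and take $f(\zeta)=|\zeta|$. The block model constructed in Appendix D has $M=a2^b$ and $U=\sqrt3\,d/\sqrt b$.

Taking traces in Lemma 2 below shows that every model with $m$ scenarios has $U'\ge d/\sqrt{8\log(65m)}$. For $m$ polynomial in $d$ and negligible $\delta K$, inequality (8) thus requires a dilation of order at least $\sqrt{b/\log d}$. The factor $\sqrt{\log M}$ in $\alpha$ is necessary, up to powers of $\log d$.

## 6 Conclusions

Under (2), and on the cost scale $\Delta+\Theta$, a few scenarios can bracket a convex recourse cost only if it has low effective dimension or the conservative scenarios are strongly asymmetric. The circumscribed simplex exploits the second possibility. In either case, a conservative model of nearly linear size is as good as one of polynomial size, up to a logarithmic dilation and a small additive error.

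Corollary 1 is a necessary condition, and we do not prove a converse. Its sharpness is established only up to logarithms and the power $1-4\varepsilon$. It also says little when rare, steep pieces of the recourse make $\Theta$ much larger than $\Delta$. Methods that use the linear program itself, such as decision rules or a mixed-integer separation oracle, are not limited by these scenario counts.

## 7 Appendix

### A Proofs of Theorem 1, Corollary 1 and Proposition 1

Assumption (2) gives, for unit $\theta$,

$$
\mathbb P(\langle\theta,\xi\rangle>t)\le e^{-t^2/(2\sigma^2)},\qquad \mathbb E\langle\theta,\xi\rangle^4\le16\sigma^4 .
$$

The first lemma is standard.

**Lemma 1.** *If $0\le g\le A$ and $\mathbb E\,g(\xi)=1$, then $|\mathbb E[g(\xi)\xi]|^2\le2\sigma^2\log A$. Hence every optimistic model satisfies $\sum_ip_i|\bar\xi_i|^2\le2\sigma^2\log N$.*

*Proof.* Let $m=\mathbb E[g(\xi)\xi]$. Jensen's inequality under the density $g$ gives

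$$
e^{\langle\theta,m\rangle}\le\mathbb E[g(\xi)e^{\langle\theta,\xi\rangle}]\le Ae^{\sigma^2|\theta|^2/2}.
$$

Take $\theta=m/\sigma^2$ to obtain the first claim.

Apply it to $g=\mathbb P(J=i\mid\xi)/p_i\le1/p_i$. This gives $|\bar\xi_i|^2\le2\sigma^2\log(1/p_i)$. Finally, $\sum_ip_i\log(1/p_i)\le\log N$. ∎

The next lemma replaces the nonlinear weights in (4) by linear ones of controlled size.

**Lemma 2.** *For every conservative model there are vectors $u_j$ such that*

$$
\sum_j\pi_jv_ju_j^T=I,\qquad|u_j|^2\le8\sigma^2\Lambda .\tag{9}
$$

*Proof.* Let $G$ be the event that $w_j(\xi)\le64\sigma^4M\pi_j$ for all $j$. By Markov's inequality, $\mathbb P(G^c)\le1/(64\sigma^4)$. For unit $\theta$, Cauchy–Schwarz gives

$$
\mathbb E[\langle\theta,\xi\rangle^2\mathbf 1_{G^c}]\le4\sigma^2\cdot\frac1{8\sigma^2}=\frac12 .
$$

Thus $\Gamma=\mathbb E[\xi\xi^T\mathbf 1_G]\succeq I/2$.

Put $m_j=\mathbb E[w_j(\xi)\mathbf 1_G\,\xi]/\pi_j$. By (4), $\sum_j\pi_jv_jm_j^T=\Gamma$.

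The function $w_j\mathbf 1_G/\pi_j$ has mean at most one. Add a constant in $[0,1]$ to make its mean exactly one. This does not change $m_j$, because $\mathbb E\,\xi=0$, and the resulting function is at most $65\sigma^4M$. Lemma 1 gives $|m_j|^2\le2\sigma^2\Lambda$.

The vectors $u_j=\Gamma^{-1}m_j$ satisfy (9). ∎

Assume for now that $\Delta>0$. Since $\sum_j\pi_jv_j=0$, both $\sum_j\pi_j\varphi(v_j)$ and $\sum_j\pi_j\varphi(-v_j/\kappa)$ are at most $\Delta$. Define

$$
\omega_j=1+\frac{\max\{\varphi(v_j),\varphi(-v_j/\kappa)\}}{\Delta},\qquad
\Sigma=\sum_j\pi_j\omega_ju_ju_j^T .\tag{10}
$$

Then $\sum_j\pi_j\omega_j\le3$, so $\operatorname{tr}\Sigma\le24\sigma^2\Lambda$. By (9) the vectors $u_j$ span $\mathbb R^d$, so $\Sigma$ is positive definite.

**Lemma 3.** *Let $\ell(\zeta)=f(0)+\langle s+\lambda,\zeta\rangle-\gamma$ be an affine minorant of $f$. Then $\gamma\ge0$ and*

$$
\langle\lambda,\theta\rangle^2\le2\kappa(\Delta+\gamma)^2\,\theta^T\Sigma\theta\qquad\text{for all }\theta.\tag{11}
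$$

*If $\ell(\zeta_0)=f(\zeta_0)$, then $\gamma\le f(2\zeta_0)-2f(\zeta_0)+f(0)$.*

*Proof.* The minorant condition reads $\langle\lambda,\zeta\rangle\le\varphi(\zeta)+\gamma$. At $\zeta=0$ it gives $\gamma\ge0$.

Put $a_j=\langle\lambda,v_j\rangle$, with positive and negative parts $a_j^\pm$. Evaluating the condition at $v_j$ and at $-v_j/\kappa$ gives

$$
a_j^+\le\varphi(v_j)+\gamma\le(\Delta+\gamma)\omega_j,\qquad a_j^-\le\kappa(\Delta+\gamma)\omega_j .
$$

Since $\sum_j\pi_ja_j=0$, we also have

$$
\sum_j\pi_ja_j^-=\sum_j\pi_ja_j^+\le\Delta+\gamma .
$$

Together these yield

$$
\sum_j\pi_j\frac{a_j^2}{\omega_j}\le(1+\kappa)(\Delta+\gamma)^2\le2\kappa(\Delta+\gamma)^2 .
$$

Transposing (9) gives $\lambda=\sum_j\pi_ja_ju_j$. Cauchy–Schwarz now proves (11).

For the last claim, $\ell(0)=2\ell(\zeta_0)-\ell(2\zeta_0)\ge2f(\zeta_0)-f(2\zeta_0)$, and $\gamma=f(0)-\ell(0)$. ∎

**Proof of Theorem 1.** If $\Delta=0$, then $L=U=f(0)$. Any projection and the one-cell model then suffice.

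Otherwise let $P$ project onto $k$ leading eigenvectors of $\Sigma$, and put $P^\perp=I-P$. On the range of $P^\perp$, the eigenvalues of $\Sigma$ are at most $24\sigma^2\Lambda/(k+1)$.

Let $\ell_i$ be a supporting affine function of $f$ at $\bar\xi_i$, with parameters $(\lambda_i,\gamma_i)$ as in Lemma 3. Then $\mathbb E\,\ell_J(\xi)=L$ and $\sum_ip_i\gamma_i^2\le\Theta^2$. Taking $\theta=P^\perp\lambda_i$ in (11) and summing gives

$$
\sum_ip_i|P^\perp\lambda_i|^2\le\frac{48\sigma^2\kappa\Lambda}{k+1}(\Delta+\Theta)^2 .
$$

Let $J'$ be any random index with the same probabilities $p_i$. Cauchy–Schwarz and Lemma 1 give

$$
\big|\mathbb E\langle P^\perp\lambda_{J'},\xi\rangle\big|
=\Big|\sum_ip_i\big\langle P^\perp\lambda_i,\mathbb E[\xi\mid J'=i]\big\rangle\Big|\le R,\tag{12}
$$

because $\sqrt{96}<10$.

*1.1* Using $\mathbb E\,\xi=0$ and (12) with $J'=J$,

$$
\mathbb E f(P\xi)\ge\mathbb E\,\ell_J(P\xi)=L-\mathbb E\langle P^\perp\lambda_J,\xi\rangle\ge L-R .
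$$

*1.2* We use a power diagram with prescribed masses, as in [1]. The convex function

$$
\psi(\beta)=\mathbb E\max_i\{\langle\lambda_i,P\xi\rangle-\beta_i\}+\sum_ip_i\beta_i
$$

is unchanged when a constant is added to all $\beta_i$. It is coercive on $\{\min_i\beta_i=0\}$, so it has a minimizer $\beta$.

The condition $0\in\partial\psi(\beta)$ says that ties can be randomized so that a maximizing index $J'$ has probabilities $p_i$. Its cells are polyhedra defined by inequalities in $P\xi$. Moreover,

$$
\mathbb E\langle\lambda_{J'},P\xi\rangle=\psi(\beta)\ge\mathbb E\langle\lambda_J,P\xi\rangle .
$$

Also $\mathbb E\,\gamma_{J'}=\mathbb E\,\gamma_J$. Applying (12) to both indices gives $\mathbb E\,\ell_{J'}(\xi)\ge L-2R$. Since $f\ge\ell_i$, the Jensen bound of $J'$ is at least $\mathbb E\,\ell_{J'}(\xi)$. ∎

**Proof of Corollary 1.** Let $k$ be the integer part of the right side of (6). If $k\ge d$, there is nothing to prove. Otherwise $R\le\eta/2$, and

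$$
\mathbb E f(P\xi)\ge L-\eta/2\ge U-\eta\ge\mathbb E f(\xi)-\eta .
$$

This proves (6). For (7), bound both $\Lambda$ and $\log N$ by $\log(65\sigma^4\max\{M,N\})$. ∎

**Proof of Proposition 1.** Apply Lemma 3 to the supporting function at $\xi$, with $\theta=\Sigma^{-1}\lambda$. It gives $\lambda^T\Sigma^{-1}\lambda\le2\kappa(\Delta+\gamma)^2$.

Since $H\preceq\mathbb E\,\lambda\lambda^T$, it follows that $\operatorname{tr}(\Sigma^{-1}H)\le2\kappa(\Delta+\Theta_0)^2$. Cauchy–Schwarz for matrices gives

$$
(\operatorname{tr}H^{1/2})^2\le\operatorname{tr}\Sigma\cdot\operatorname{tr}(\Sigma^{-1}H)\le48\sigma^2\kappa\Lambda(\Delta+\Theta_0)^2 .
$$

If $\Delta=0$, run the argument with a positive number in its place and let that number tend to zero. ∎

### B Proof of Theorem 2

We use the following result, due to Talagrand [18] and given in this sampling form by Cohen and Peng [9].

*For any finite family $a_j\in\mathbb R^r$, $r\ge2$, there are numbers $\mu_j\ge0$, at most $Cr\log r$ of them nonzero, such that for all $\theta$*

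$$
\tfrac45\sum_j|\langle a_j,\theta\rangle|\le\sum_j\mu_j|\langle a_j,\theta\rangle|\le\tfrac65\sum_j|\langle a_j,\theta\rangle| .\tag{13}
$$

*Here $C$ is an absolute constant.*

Put $t=\alpha/9$, $\varphi_j=\varphi(\alpha v_j)$ and $F=\sum_j\pi_j\varphi_j$. For nonnegative weights $\nu$, let $Z(\nu)$ be the sum of the segments $\nu_j[-v_j,v_j]$. Its support function is $\sum_j\nu_j|\langle v_j,\theta\rangle|$.

*Step 1: a polynomial number of scenarios.* Take $u_j$ from Lemma 2. By Carathéodory's theorem, there is a probability vector $\pi'$ on at most $d^2+d+2\le2d^2$ indices such that

$$
\sum_j\pi'_jv_ju_j^T=I,\qquad\sum_j\pi'_jv_j=0,\qquad\sum_j\pi'_j\varphi_j=F .
$$

Let $G$ be the set of $\zeta$ with $|\langle u_j,\zeta\rangle|\le t$ for all these indices. Then

$$
\mathbb P(\xi\notin G)\le4d^2\exp\Big(-\frac{t^2}{16\sigma^4\Lambda}\Big)=\delta .
$$

Every $\zeta\in G$ equals $\sum_j\pi'_j\langle u_j,\zeta\rangle v_j$, so $G\subseteq tZ(\pi')$.

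*Step 2: sparsification.* Apply (13) to $a_j=\pi'_j(v_j,\varphi_j,1)\in\mathbb R^{d+2}$, and put $\pi''_j=\mu_j\pi'_j$. These weights have $O(d\log d)$ nonzero entries and satisfy

$$
\tfrac45Z(\pi')\subseteq Z(\pi'')\subseteq\tfrac65Z(\pi'),\qquad
\sum_j\pi''_j\le\tfrac65,\qquad\sum_j\pi''_j\varphi_j\le\tfrac65F .
$$

*Step 3: restoring the mean.* Let $m=\sum_j\pi''_jv_j$. Since $-m\in\frac65Z(\pi')$, we can write $-m=\sum_j\pi'_j\beta_jv_j$ with $|\beta_j|\le6/5$. Adding $\frac65\sum_j\pi'_jv_j=0$ makes the coefficients nonnegative and at most $\frac{12}5\pi'_j$.

The conic Carathéodory theorem, applied to $(v_j,\varphi_j,1)$, reduces this representation to $d+2$ terms. It preserves the total weight and the weighted sum of the $\varphi_j$.

Add these terms to $\pi''$. The resulting weights $\nu\ge\pi''$ have $O(d\log d)$ nonzero entries and satisfy

$$
\sum_j\nu_jv_j=0,\qquad\sum_j\nu_j\le\tfrac{18}5,\qquad\sum_j\nu_j\varphi_j\le\tfrac{18}5F .
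$$

*Step 4: the new weights.* For $\zeta\in G$, write $\zeta=\sum_j\pi''_j\beta_j(\zeta)v_j$ with $|\beta_j(\zeta)|\le5t/4$. Choosing the solution of least norm makes $\beta$ measurable. Define

$$
w'_j(\zeta)=\frac{\pi''_j\beta_j(\zeta)+(5t/4)\nu_j}{\alpha}.
$$

Then $0\le w'_j\le\frac5{18}\nu_j$. Therefore

$$
\sum_jw'_j(\zeta)\,\alpha v_j=\zeta,\qquad\sum_jw'_j(\zeta)\le1,\qquad\sum_jw'_j(\zeta)\varphi_j\le F .
$$

Give the remaining weight to the origin, where $\varphi=0$. Outside $G$, use the barycentric coordinates of the simplex.

This defines a conservative model with $U'\le f(0)+F+\delta K$. Since $f(0)+F=\sum_j\pi_jf(\alpha v_j)$, we obtain (8). ∎

### C Proof of Theorem 3

Put $\rho=\sqrt{6d\log n}$ and run the algorithm on $f_0(\zeta)=|\zeta|/\rho$. At the origin, answer with the subgradient $0$. Let $\zeta_1,\zeta_2,\dots$ be the nonzero queries, with gradients $\lambda_i=\zeta_i/(\rho|\zeta_i|)$. We construct two functions that admit the same answers.

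*A function with a small certificate.* For a uniformly random orthonormal basis $o_1,\dots,o_d$, concentration on the sphere gives

$$
\mathbb P\big(|\langle\lambda_i,o_l\rangle|>1/d\big)\le2e^{-\rho^2/(2d)}=2n^{-3}.
$$

There are at most $nd\le n^2$ pairs $(i,l)$, so some basis avoids all these events. For that basis define the norm

$$
f(\zeta)=\max\{\langle\lambda,\zeta\rangle:\ |\lambda|\le1/\rho,\ |\langle\lambda,o_l\rangle|\le1/d\ \text{ for all }l\}.
$$

Each $\lambda_i$ is feasible and $f\le f_0$. Hence all answers are valid for $f$.

Let $A$ be the maximum of $\sum_l|\langle\zeta,o_l\rangle|$ on the cube. Give weight $(\pm\langle\zeta,o_l\rangle)^+/A$ to the scenario $\pm Ao_l$, and the remaining weight to the origin. This model is antithetic. Since $f(\pm o_l)\le1/d$,

$$
\mathbb E f(\xi)\le U\le\frac1d\sum_l\mathbb E|\langle\xi,o_l\rangle|\le1 .
$$

*A function with a large mean.* Let $\mathcal A$ consist of the points $\rho\zeta_i/|\zeta_i|$ and $\pm\rho e_l$, so that $|\mathcal A|\le3n$. Let $f_1$ be the gauge of their convex hull. It is finite and convex, and $f_1\ge f_0$ with equality at every query. Hence all answers are also valid for $f_1$.

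By the definition of a gauge,

$$
|\xi|^2\le f_1(\xi)\max_{a\in\mathcal A}\langle a,\xi\rangle .
$$

The maximum is at most $\rho\sqrt{2\log(12n)}$ with probability at least $3/4$. Since $\operatorname{Var}|\xi|^2=4d/5$ and $d\ge13$, Chebyshev's inequality gives $|\xi|^2\ge d/2$ with probability at least $3/4$. Consequently,

$$
\mathbb E f_1(\xi)\ge\frac{d}{4\rho\sqrt{2\log(12n)}}\ge\frac{\sqrt d}{14\log(12n)} .
$$

The returned interval must contain both $\mathbb E f(\xi)$ and $\mathbb E f_1(\xi)$. ∎

### D Proof of Proposition 2

Clipping a symmetric variable does not increase its moment generating function. Thus (2) holds, with $\sigma^{-2}$ equal to the variance of the clipped variable.

The maximum of $b$ standard normal variables, divided by $\sqrt{2\log b}$, tends to one in probability. Hence $\mathbb E\max_{l\in B}\xi_l=(1-o(1))\tau$, and the same holds with absolute values.

*The models in 2.1.* Partition according to a maximizing index and its sign in each block. On each cell, $f$ coincides with one of its linear minorants. Therefore $L=\mathbb E f(\xi)=(1-o(1))a\tau$.

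The conservative model is the following *block model*. Choose a block uniformly at random. Round its coordinates independently to $\pm\tau$, preserving their means, and multiply them by $a$. Set all other coordinates to zero. The conditional mean of the result is $\xi$, and its distribution is symmetric. This gives $M=a2^b$ and $U=a\tau$.

*The models in 2.2.* Partition according to a maximizing index, so that $L=\mathbb E f(\xi)=(1-o(1))\tau$.

The circumscribed simplex has vertices $v_0=\tau\mathbf 1$ and $v_l=\tau\mathbf 1-2d\tau e_l$, with $w_l(\zeta)=(\tau-\zeta_l)/(2d\tau)$. The function $f$ equals $\tau$ at every vertex, so $U=\tau$.

Here $\pi_0=1/2$ and $\pi_l=1/(2d)$. Thus $\sum_j\pi_jf(-v_j)=(d-1)\tau$, and $\Delta=U$ for $\kappa=d-1$.

*The effective dimension.* It suffices to treat the function in 2.1, since for $a=1$ it dominates the function in 2.2. Let $P$ have rank at most $k=ab^{1-4\varepsilon}$. Put $h_l=|Pe_l|^2$, so that $0\le h_l\le1$ and $\sum_lh_l\le k$.

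For $u\ge1$ and $0<h\le1$, we have $e^{-u/h}\le he^{-u}$. Hence, for $r\ge\sqrt2\,\sigma$,

$$
\mathbb P\big(|(P\xi)_l|>r\big)\le2h_le^{-r^2/(2\sigma^2)} .
$$

Take $t=\sigma\sqrt{2\log(k/a)}=\tau\sqrt{1-4\varepsilon}$, which exceeds $\sqrt2\,\sigma$ for large $b$. Since $f(\zeta)\le at+\sum_l(|\zeta_l|-t)^+$,

$$
\mathbb E f(P\xi)\le at+\frac{2k\sigma^2}{t}e^{-t^2/(2\sigma^2)}
=at+\frac{2a\sigma^2}{t}\le(1-2\varepsilon+o(1))\,a\tau .
$$

For large $b$, uniformly in $a$, this is less than $\mathbb E f(\xi)-\varepsilon U$. ∎
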